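# WHICH TANGENTIAL STEPS MUST A TRUST-FUNNEL METHOD DISCARD?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrected trust-funnel method for equality constrained optimization discards an unpromising tangential step $t$ if it is longer than a fixed multiple of the normal step $n$. The original method has no such test. We study the test $\|t\|>\omega(\|n\|)$ for an arbitrary nondecreasing $\omega$. We assume regular constraints, bounded derivatives and steps, and a threshold for computing tangential steps that is at most linear in the infeasibility.

The worst-case number of successful iterations needed to reach $\epsilon$-criticality has exact order $\epsilon^{-2}(1+I(\epsilon))$, where $I(\epsilon)=\int_\epsilon^1\min[1,\omega(\tau)]^2\,d\tau/\tau$. For $C^2$ problems and bounded iterates, all limit points are guaranteed to be critical exactly when $\omega(0+)=0$ if the feasible set has dimension one or two, and exactly when $I(0)<\infty$ in higher dimension. In particular, the original method can have non-critical limit points. The corrected test, for its part, can prevent Q-superlinear convergence to a nondegenerate minimizer. With accurate Hessians, exact subproblem solutions, second-order corrections and a suitable threshold, $\omega(\tau)=\tau^{1/3}$ avoids both defects.

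**Keywords:** Equality constraints, trust funnel, worst-case complexity, superlinear convergence, Sard's theorem.

## Context

Gould, Robinson and Toint (2011), referred to below as *the corrigendum*, repaired an error in the convergence proof of Gould and Toint (2010); see also Gould and Toint (2012). The repair altered the algorithm as well as its analysis. Under conditions (2.30)–(2.31) of the corrigendum, a tangential step that has already been computed may be thrown away. Later trust-funnel methods inherited this test (Sampaio and Toint, 2015, and Curtis, Gould, Robinson and Toint, 2017). It does not seem to have been asked whether the method needs the test or only the proof does, nor what the test costs. This paper answers both questions.

## 1 Introduction

We are concerned with the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ are of class $C^2$. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, $P$ for the orthogonal projection onto the nullspace of $J$, and $d=n-m$. A point is *critical* if $c=0$ and $Pg=0$ there.

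A trust-funnel method adds a normal step $n_k$, which reduces infeasibility, to a tangential step $t_k$, which reduces a model of $f$. When the gain predicted along $t_k$ does not clearly outweigh the loss along $n_k$, the trial point is judged on feasibility alone. Nothing then checks the effect of $t_k$ on $f$. In this situation we reset $t_k$ to zero if

$$\|t_k\|>\omega(\|n_k\|), \tag{1.2}$$

where the *retention function* $\omega:(0,\infty)\to(0,\infty]$ is nondecreasing. The original method corresponds to $\omega\equiv\infty$ and the corrigendum to a linear $\omega$. Our results are expressed through

$$\bar\omega=\min[1,\omega]\quad\text{and}\quad I(\epsilon)=\int_\epsilon^1\frac{\bar\omega(\tau)^2}{\tau}\,d\tau. \tag{1.3}$$

There are three main results. All of them use the boundedness and regularity assumptions of Section 3.1 and the condition (2.10) on the threshold for computing $t_k$.

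The first is that the worst-case complexity has exact order $\epsilon^{-2}(1+I(\epsilon))$ (Theorems 3.4 and 4.2).

The second identifies the retention functions for which all limit points of bounded runs are critical (Corollary 4.4). The condition is $\omega(0+)=0$ for $d=1,2$, and $I(0)<\infty$ for $d\ge3$. Thus the assertion of Gould and Toint (2010) that all limit points are critical is false for their algorithm, although one critical limit point always exists.

The third concerns the local rate. Comment 10 in Section 3.4 of the corrigendum anticipates Q-superlinear convergence once the Maratos effect is dealt with. This fails whenever $\omega(\tau)=O(\sqrt\tau)$, on a problem where no trial point is rejected (Theorem 5.2). It holds for an exact implementation with a suitable threshold if $\omega(\tau)/\sqrt\tau\to\infty$ (Theorem 5.1).

Under the hypotheses of these theorems, the three natural choices compare as follows.

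| $\omega(\tau)$ | Worst-case order | All limit points critical | Q-superlinear rate |
|---|---|---|---|
| $\infty$ (no test) | $\epsilon^{-2}\log(1/\epsilon)$ | not always | yes |
| linear (corrigendum) | $\epsilon^{-2}$ | yes | not always |
| $\tau^{1/3}$ | $\epsilon^{-2}$ | yes | yes |

We know of no published complexity bound or local rate for the Gould–Toint method itself, but several related methods have been analysed. Curtis, Robinson and Samadi (2018) bound the complexity of a different, two-phase trust-funnel algorithm. Gratton and Toint (2025) and Bellavia, Gratton, Morini and Toint (2026) obtain $O(\epsilon^{-2})$ bounds for simplified variants that never evaluate $f$, and Curtis, O'Neill and Robinson (2024) do so for an SQP method with a merit function. Kiessling, Leyffer and Vanaret (2024) prove global convergence of a funnel method with restoration. Fast local convergence without a penalty function or a filter is known for the methods of Ulbrich and Ulbrich (2003) and Liu and Yuan (2011). None of these works examines the test (1.2).

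Some of our tools are borrowed. Gratton and Toint (2025) also use a penalty-like function that appears only in the analysis, and the corrigendum already sums the changes in $f$ over feasibility iterations. Complexity bounds involving the accumulated increase of the objective occur in Grapiglia and Sachs (2017), and slow examples built by Hermite interpolation in Cartis, Gould and Toint (2010). The use of Sard's theorem is familiar in stochastic approximation (Benaïm, Hofbauer and Sorin, 2005). Our three-dimensional example rests on the phenomenon discovered by Whitney (1935), which Ríos-Zertuche (2020) exploited for the subgradient method.

Section 2 states the algorithm. Section 3 proves the global guarantees, and Section 4 shows that they are sharp. Section 5 treats the local rate, and Section 6 concludes.

## 2 A trust-funnel algorithm with a retention function

Norms are Euclidean, and a subscript $k$ on $f,g,c,J$ or $P$ denotes evaluation at $x_k$. Iteration $k$ starts with two trust-region radii $\Delta_k^f$, $\Delta_k^c$ and a funnel radius $\phi_k$. We set

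$$v_k=\|c_k\|\quad\text{and}\quad\Delta_k=\min[\Delta_k^f,\Delta_k^c].$$

The subscripted constants $\kappa$ of this section lie in $(0,1)$ unless stated otherwise. The functions $\omega_n,\omega_t,\omega_y:[0,\infty)\to[0,\infty)$ are continuous and vanish at zero.

### 2.1 The normal step

A computed normal step satisfies

$$\begin{gathered}\|n_k\|\le\min[\kappa_{\rm n}v_k,\Delta_k^c],\\ \delta_k^{c,n}\stackrel{\rm def}{=}\tfrac12v_k^2-\tfrac12\|c_k+J_kn_k\|^2\ge\kappa_{\rm nC}\|J_k^Tc_k\|\min\left[\frac{\|J_k^Tc_k\|}{1+\|J_k\|^2},\Delta_k^c\right],\end{gathered}\tag{2.1}$$

where $\kappa_{\rm n}\ge1$ and $\kappa_{\rm nC}\le\frac12$. The computation may be skipped, with $n_k=0$, only if

$$k>0,\qquad v_k\le\omega_n(\pi_{k-1})\qquad\text{and}\qquad v_k\le\kappa_\theta\phi_k, \tag{2.2}$$

where $\pi_{k-1}$ is the optimality measure defined next.

### 2.2 The tangential step

The model of the objective is $m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,G_ks\rangle$, where the symmetric matrix $G_k$ approximates the Hessian of the Lagrangian $L(x,y)=f(x)+\langle y,c(x)\rangle$. Suppose that

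$$\|n_k\|\le\kappa_{\rm B}\Delta_k. \tag{2.3}$$

We then set $g_k^{\rm N}=g_k+G_kn_k$ and find $y_k$ and $r_k=g_k^{\rm N}+J_k^Ty_k$ such that

$$\|y_k+(J_k^T)^\dagger g_k^{\rm N}\|\le\omega_y(v_k)\quad\text{and}\quad\pi_k\stackrel{\rm def}{=}\frac{\langle g_k^{\rm N},r_k\rangle}{\|r_k\|}\ge0. \tag{2.4}$$

Here $\dagger$ denotes the pseudo-inverse, and $\pi_k=0$ if $r_k=0$. If (2.3) fails, $\pi_k$ may be given any nonnegative value.

A tangential step is computed if and only if (2.3) holds and

$$\pi_k>\omega_t(v_k). \tag{2.5}$$

Otherwise $t_k=0$. With $s_k=n_k+t_k$, a computed step satisfies

$$\|s_k\|\le\Delta_k,\qquad\delta_k^{f,t}\stackrel{\rm def}{=}m_k(n_k)-m_k(s_k)\ge\kappa_{\rm tC}\,\pi_k\min\left[\frac{\pi_k}{1+\|G_k\|},\Delta_k\right], \tag{2.6}$$

where $\kappa_{\rm tC}\le\frac12(1-\kappa_{\rm B})$. Writing $\delta_k^{f,n}=f_k-m_k(n_k)$, we call this step *useful* if

$$\delta_k^f\stackrel{\rm def}{=}\delta_k^{f,n}+\delta_k^{f,t}\ge\kappa_\delta\delta_k^{f,t}. \tag{2.7}$$

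The linearized infeasibility $w_k=\|c_k+J_ks_k\|$ must satisfy

$$w_k^2\le\kappa_{\rm tg}v_k^2+(1-\kappa_{\rm tg})\|c_k+J_kn_k\|^2, \tag{2.8}$$

except that a useful step may instead satisfy

$$w_k\le\kappa_{\rm tt}\phi_k. \tag{2.9}$$

Note that (2.8) holds whenever $t_k=0$. Finally, the threshold $\omega_t$ is nondecreasing and, for some $\kappa_{\rm t}>0$,

$$0<\omega_t(\tau)\le\kappa_{\rm t}\tau\quad\text{and}\quad\omega_t(\omega_n(\tau))\le\kappa_\omega\tau\qquad\text{for all }\tau>0. \tag{2.10}$$

### 2.3 Discarding steps and classifying iterations

If a computed tangential step is not useful and satisfies (1.2), it is *discarded*: we reset $t_k=0$ and $s_k=n_k$. The symbol $\delta_k^{f,t}$ always refers to the step before any reset. The trial point is

$$x_k^+=x_k+s_k+s_k^{\rm C},$$

where $s_k^{\rm C}$ is an optional second-order correction. Let $0<\eta_1\le\eta_2<1$ and $\kappa_{\rm cn}\le1-\kappa_{\rm tg}$. There are three kinds of iteration.

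- A *$y$-iteration* has $n_k=t_k=0$. It counts as neither successful nor unsuccessful.

- An *$f$-iteration* has a useful tangential step and $\|c(x_k^+)\|\le\phi_k$. It is successful if
$$\rho_k^f\stackrel{\rm def}{=}\frac{f_k-f(x_k^+)}{\delta_k^f}\ge\eta_1.$$

- Any other iteration is a *$c$-iteration*. It is successful if
$$\delta_k^c\stackrel{\rm def}{=}\tfrac12(v_k^2-w_k^2)\ge\kappa_{\rm cn}\delta_k^{c,n}>0\quad\text{and}\quad\rho_k^c\stackrel{\rm def}{=}\frac{v_k^2-\|c(x_k^+)\|^2}{2\delta_k^c}\ge\eta_1.$$

An iteration is *very successful* if it passes its test with $\eta_2$ in place of $\eta_1$.

### 2.4 The complete algorithm

> **Algorithm 2.1: Trust funnel with retention function $\omega$**
>
> **Step 0: Initialization.** Choose $x_0$, positive radii $\Delta_0^f$ and $\Delta_0^c$, $\phi_0>v_0$, and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.
>
> **Step 1: Steps.** Obtain $n_k$ and $t_k$ as in Sections 2.1 and 2.2. Discard a computed $t_k$ if it is not useful and (1.2) holds.
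>
> **Step 2: Acceptance.** Set $x_{k+1}=x_k^+$ if the iteration is successful, and $x_{k+1}=x_k$ otherwise.
>
> **Step 3: Trust regions.** Multiply $\Delta_k^f$ at an $f$-iteration, or $\Delta_k^c$ at a $c$-iteration, by a factor that is at least $1$ if the iteration is very successful, at least $\gamma_2$ if it is successful, and in $[\gamma_1,\gamma_2]$ otherwise. At a successful $f$-iteration, $\Delta_k^c$ may also be increased. The radii are otherwise unchanged.
>
> **Step 4: Funnel.** At a successful $c$-iteration, set
> $$\phi_{k+1}^2=\max\left[\kappa_\phi^2\phi_k^2,\;v_{k+1}^2+\kappa_{\rm v}(v_k^2-v_{k+1}^2)\right]. \tag{2.11}$$
> Otherwise set $\phi_{k+1}=\phi_k$. Increase $k$ by one and return to Step 1.

An immediate induction gives

$$v_k\le\phi_k,\qquad\kappa_\phi\phi_k\le\phi_{k+1}\le\phi_k\qquad\text{and}\qquad\|s_k\|\le\Delta_k^c. \tag{2.12}$$

Only when counting unsuccessful iterations shall we also require, for some $\gamma_3\ge1$, that

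$$\Delta_{k+1}^f\le\gamma_3\Delta_k^f\quad\text{and}\quad\Delta_{k+1}^c\le\gamma_3\max\left[\Delta_k^c,\|J_{k+1}^Tc_{k+1}\|\right]. \tag{2.13}$$

The algorithm of the corrigendum is an instance of Algorithm 2.1, with $\theta_k^{\max}=\frac12\phi_k^2$ and $\omega$ linear. It imposes three further requirements: a bound on $r_k$, a bound on $s_k$ when (2.9) is used, and a lower bound on $\Delta_{k+1}^c$ after a success. Our proofs need none of them, and our examples are compatible with all of them. The original method also lacks the last condition in (2.2). This does not affect the examples, which never skip the normal step.

We use the name *exact implementation* for the following choices.

- The step $n_k$ is always computed, as the minimum-norm minimizer of $\|c_k+J_kn\|$ subject to $\|n\|\le\Delta_k^c$.
- The multiplier is $y_k=-(J_k^T)^\dagger g_k^{\rm N}$, so that $\pi_k=\|P_kg_k^{\rm N}\|$.
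- When computed, $t_k$ globally minimizes $m_k(n_k+t)$ subject to $J_kt=0$ and $\|n_k+t\|\le\Delta_k$.
- If the iteration is very successful with $s_k^{\rm C}=0$, no correction is made. Otherwise
$$s_k^{\rm C}=-J_k^\dagger\left[c(x_k+s_k)-c_k-J_ks_k\right]. \tag{2.14}$$

By the usual Cauchy-point estimate (Conn, Gould and Toint, 2000, Section 6.3), these choices are admissible provided $\kappa_{\rm n}\ge\|J_k^\dagger\|$.

## 3 Complexity and global convergence

### 3.1 Assumptions and preliminaries

We use the following assumptions.

**AS.1** The first and second derivatives of $f$ and $c$ are bounded on a convex set containing all $x_k$ and $x_k^+$. The sequences $\{G_k\}$ and $\{s_k\}$ are bounded, $\|s_k^{\rm C}\|\le\kappa_{\rm C}\|s_k\|^2$ for some $\kappa_{\rm C}>0$, and $f_k\ge f_{\rm low}$ for all $k$.

**AS.2** There is a $\kappa_{\rm J}>0$ such that $\|J_k^Tc_k\|\ge\kappa_{\rm J}v_k$ for all $k$.

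**AS.3** The sequence $\{x_k\}$ is bounded, and $J$ has full row rank at its feasible limit points.

Given AS.3, assumption AS.2 says exactly that no iterate or limit point is an infeasible stationary point of $\|c\|^2$.

We assume AS.1 and AS.2 throughout this section. The notation $a\lesssim b$ means that $a\le\kappa b$ for a positive constant $\kappa$. This constant may depend on the algorithmic constants, the bounds in AS.1–AS.2, the three initial radii and an upper bound on $f_0-f_{\rm low}$. It does not depend on $k$, $\epsilon$ or $\omega$. Taylor's theorem gives

$$|f(x_k^+)-m_k(s_k)|\lesssim\|s_k\|^2\quad\text{and}\quad\xi_k\stackrel{\rm def}{=}\|c(x_k^+)-c_k-J_ks_k\|\lesssim\|s_k\|^2. \tag{3.1}$$

We set $\mu_k=\min[v_k,\Delta_k^c]$ and observe that

$$\mu_k\le\min[\phi_k,\Delta_k^c]\le(\phi_k-v_k)+\mu_k\le\phi_k. \tag{3.2}$$

Our first lemma collects the consequences of the conditions on the steps.

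**Lemma 3.1** *The following hold for every $k$.*

(i) *$|\delta_k^{f,n}|\lesssim\|n_k\|\lesssim\mu_k$.*

(ii) *If the normal step is computed, then $\delta_k^{c,n}\gtrsim v_k\mu_k$ and $\|n_k\|\gtrsim\mu_k$. If (2.8) holds as well, then $\delta_k^c\ge\kappa_{\rm cn}\delta_k^{c,n}$ and $v_k-w_k\gtrsim\mu_k$.*

(iii) *If a computed tangential step is not useful, then $n_k\ne0$ and*

$$\pi_k\min[\pi_k,\Delta_k]\lesssim\delta_k^{f,t}\lesssim\|n_k\|. \tag{3.3}$$

**Proof.** Part (i) follows from (2.1), (2.12) and AS.1.

Part (ii) is trivial if $v_k=0$. Otherwise (2.1) and AS.2 give its first bound, and the second follows from $\delta_k^{c,n}\le-\langle J_k^Tc_k,n_k\rangle\lesssim v_k\|n_k\|$. Condition (2.8) states that $\delta_k^c\ge(1-\kappa_{\rm tg})\delta_k^{c,n}$. Hence $w_k\le v_k$ and $v_k(v_k-w_k)\ge\delta_k^c\gtrsim v_k\mu_k$.

In part (iii), the failure of (2.7) means that $0<(1-\kappa_\delta)\delta_k^{f,t}<-\delta_k^{f,n}$. It remains to use (2.6) and part (i). □

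We next show that $\Delta_k^c$ can decrease only when the linearization error is large.

**Lemma 3.2** *Let $k$ be a $c$-iteration that is not very successful. If it has a useful tangential step, then $\xi_k\gtrsim\min[\phi_k,\Delta_k^c]$. Otherwise $\xi_k\gtrsim\mu_k>0$.*

**Proof.** In the first case $\|c(x_k^+)\|>\phi_k$, so that $\xi_k>\phi_k-w_k$. If (2.9) holds, then $w_k\le\kappa_{\rm tt}\phi_k$. If (2.8) holds and the normal step was skipped, then $w_k\le v_k\le\kappa_\theta\phi_k$. If (2.8) holds and the normal step was computed, then $\phi_k-w_k\gtrsim(\phi_k-v_k)+\mu_k$ by Lemma 3.1(ii). Each alternative gives the result, in view of (3.2).

In the second case (2.8) holds. Moreover $n_k\ne0$, by Lemma 3.1(iii) and the fact that $k$ is not a $y$-iteration. Thus $\mu_k>0$ and $\delta_k^c\ge\kappa_{\rm cn}\delta_k^{c,n}\gtrsim v_k\mu_k$, so we must have $\rho_k^c<\eta_2$. Since $w_k\le v_k$,

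$$1-\eta_2<\frac{\|c(x_k^+)\|^2-w_k^2}{2\delta_k^c}\lesssim\frac{\xi_k(v_k+\xi_k)}{v_k\mu_k}.$$

This gives $\xi_k\gtrsim\mu_k$ if $\xi_k\le v_k$. If not, then $\xi_k>v_k\ge\mu_k$. □

Let $\mathcal U$ be the set of successful $c$-iterations at which $\|t_k\|^2>\|n_k\|$. Outside this set, the method decreases a penalty function in which the funnel radius takes the place of the infeasibility.

**Lemma 3.3** *No successful $c$-iteration has a useful tangential step. Furthermore, there are constants $\kappa_\Psi>0$ and $q\in(0,1)$, independent of $\omega$, such that*

$$\Psi_k\stackrel{\rm def}{=}f_k+\kappa_\Psi\phi_k$$

*has the following properties.*

(i) *At a successful iteration $k\notin\mathcal U$,*

$$\Psi_k-\Psi_{k+1}\gtrsim\pi_k\min[\pi_k,\Delta_k]\qquad\text{if }t_k\ne0, \tag{3.4}$$

$$\Psi_k-\Psi_{k+1}\gtrsim\min[\phi_k,\Delta_k^c]\gtrsim\|n_k\|\qquad\text{if $k$ is a $c$-iteration}. \tag{3.5}$$

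(ii) *For $k\in\mathcal U$,*

$$\Psi_{k+1}-\Psi_k\lesssim\bar\omega(\kappa_{\rm n}\phi_k)^2,\qquad\phi_{k+1}\le q\phi_k,\qquad\omega_t(v_k)<\pi_k\lesssim\sqrt{v_k}. \tag{3.6}$$

**Proof.** At a successful $f$-iteration, (3.4) follows from (2.6) and (2.7).

Let $k$ be a successful $c$-iteration. Then $v_k^2-v_{k+1}^2\gtrsim v_k\mu_k>0$. The trial point therefore lies in the funnel, and a useful tangential step would have made $k$ an $f$-iteration. This proves the first statement.

The second term in (2.11) equals $v_k^2-(1-\kappa_{\rm v})(v_k^2-v_{k+1}^2)$. Its square root is thus at most $v_k-\kappa\mu_k$ for a constant $\kappa>0$. Whichever term attains the maximum, (3.2) yields

$$\phi_k-\phi_{k+1}\gtrsim(\phi_k-v_k)+\mu_k\ge\min[\phi_k,\Delta_k^c]\gtrsim\|n_k\|. \tag{3.7}$$

Since $m_k(s_k)\le m_k(n_k)$, we obtain from (3.1) and Lemma 3.1(i) that

$$f_{k+1}-f_k\lesssim\|n_k\|+\|t_k\|^2. \tag{3.8}$$

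If $k\notin\mathcal U$, the right-hand side is at most $2\|n_k\|$. For $\kappa_\Psi$ large enough, (3.7) then gives $\Psi_k-\Psi_{k+1}\ge\phi_k-\phi_{k+1}$. This proves (3.5), and (3.4) follows from (3.3).

Now let $k\in\mathcal U$. The tangential step is bounded, is not useful and was not discarded. Hence $\|t_k\|\lesssim\bar\omega(\kappa_{\rm n}\phi_k)$, and (3.8) gives the first part of (3.6). From (2.3) and (2.6) we have $\|t_k\|\le2\Delta_k$, whence

$$(\Delta_k^c)^2\ge\Delta_k^2\ge\tfrac14\|n_k\|\gtrsim\mu_k. \tag{3.9}$$

If $\mu_k=\Delta_k^c$, this gives $\mu_k\gtrsim1\gtrsim v_k$. Thus $\mu_k\gtrsim v_k$ in all cases, and (3.7) gives $\phi_k-\phi_{k+1}\gtrsim\phi_k$. Finally, (2.5) holds, and (3.3) and (3.9) imply that $\pi_k\lesssim\|n_k\|^{1/2}\lesssim\sqrt{v_k}$. □

### 3.2 A complexity bound

We call iteration $k$ *$\epsilon$-critical* if (2.3) holds and

$$\max[\pi_k,\omega_t(v_k)]\le\epsilon.$$

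With a linear $\omega_t$ and exact multipliers, this implies that $\|P_kg_k\|+\|c_k\|\lesssim\epsilon$.

**Theorem 3.4** *Suppose that AS.1 and AS.2 hold, and let $\epsilon\in(0,1]$. Then some iteration is $\epsilon$-critical, and the number of successful iterations before the first such iteration is*

$$\lesssim\epsilon^{-2}\,(1+I(\epsilon)). \tag{3.10}$$

*If (2.13) holds, the same bound applies to the total number of these preceding iterations.*

**Proof.** Let $K\le\infty$ be the first $\epsilon$-critical index, and consider iterations $k<K$. By (2.5), $\pi_k>\epsilon$ whenever a tangential step is computed.

We first bound the radii from below. If an $f$-iteration is not very successful, then (2.6), (2.7) and (3.1) give $\epsilon\min[\epsilon,\Delta_k]\lesssim\Delta_k^2$, so that $\Delta_k^f\ge\Delta_k\gtrsim\epsilon$. If a $c$-iteration is not very successful, Lemma 3.2 and (3.1) leave three possibilities.

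- The tangential step is useful. Then $\min[\phi_k,\Delta_k^c]\lesssim(\Delta_k^c)^2$, so $\Delta_k^c\gtrsim\min[1,\sqrt{\phi_k}]$.
- We have $t_k=0$. Then $0<\mu_k\lesssim\|n_k\|^2\lesssim\mu_k^2$, so $\Delta_k^c\gtrsim1$.
- The step $t_k$ is nonzero and not useful. Then (3.3) gives $\epsilon\min[\epsilon,\Delta_k]\lesssim\mu_k\lesssim\Delta_k^2$, so $\Delta_k^c\gtrsim\epsilon$.

A radius decreases only in these situations, and is then multiplied by at least $\gamma_1$. Since $\phi_k$ is nonincreasing, induction gives

$$\Delta_k\gtrsim\min[\epsilon,\sqrt{\phi_k}]\qquad(k\le K). \tag{3.11}$$

We next bound the funnel from below. At a successful $c$-iteration there are again three possibilities.

- Condition (2.3) fails. Then $\Delta_k\lesssim\|n_k\|\lesssim\phi_k$.
- Condition (2.3) holds and (2.5) fails. Then $\epsilon<\omega_t(v_k)\le\kappa_{\rm t}\phi_k$.
- A tangential step is computed. It is not useful, so $\epsilon\min[\epsilon,\Delta_k]\lesssim\phi_k$ by (3.3).

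With (3.11), each of these gives $\phi_k\gtrsim\epsilon^2$. The funnel shrinks at no other iteration, and so (2.12) yields

$$\phi_k\gtrsim\epsilon^2\quad\text{and}\quad\Delta_k\gtrsim\epsilon\qquad(k\le K). \tag{3.12}$$

By (3.4), (3.5) and (3.12), every successful iteration outside $\mathcal U$ satisfies $\Psi_k-\Psi_{k+1}\gtrsim\epsilon^2$. By (3.6) and (3.12), the number of iterations in $\mathcal U$ is $N\lesssim1+\log(1/\epsilon)$. The function $a(\sigma)=\bar\omega(e^{-\sigma})^2$ is nonincreasing and at most one, and $I(\epsilon)=\int_0^{\log(1/\epsilon)}a$. Hence the total increase of $\Psi$ is at most a constant times

$$\sum_{j=0}^{N-1}\bar\omega(\kappa_{\rm n}\phi_0q^j)^2\lesssim1+\int_0^{\kappa(1+\log(1/\epsilon))}a(\sigma)\,d\sigma\le1+\kappa\,(1+I(\epsilon)) \tag{3.13}$$

for some constant $\kappa\ge1$. Since $\Psi_k\ge f_{\rm low}$, the bound (3.10) follows.

The radii grow only at these finitely many successful iterations. By (3.12), there are therefore finitely many unsuccessful ones.

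Suppose now that $k-1$ and $k$ are both $y$-iterations. If $v_k>0$, the normal step at iteration $k$ was skipped, by Lemma 3.1(ii). Then (2.2) and (2.10) give the contradiction

$$0<\omega_t(v_k)\le\kappa_\omega\pi_{k-1}\le\kappa_\omega\,\omega_t(v_k).$$

Hence $v_k=\pi_k=0$, and iteration $k$ is $\epsilon$-critical. No two $y$-iterations before $K$ are therefore consecutive, and $K$ is finite.

Finally assume (2.13). At an unsuccessful $c$-iteration, Lemma 3.2 gives $\mu_k\lesssim(\Delta_k^c)^2$, and hence $\Delta_k^c\gtrsim v_k$. For a small enough constant $\kappa>0$, the product $\Delta_k^f\max[\Delta_k^c,\kappa v_k]$ is thus multiplied by at most $\gamma_2$ at every unsuccessful iteration. At a successful one it is multiplied by at most a constant, because of (2.13) and $v_{k+1}\lesssim v_k+\Delta_k^c$. The product remains $\gtrsim\epsilon^2$ by (3.12), so the number of unsuccessful iterations also satisfies (3.10). The same is then true of the $y$-iterations. □

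### 3.3 Limit points

We first relate $\epsilon$-critical iterations to critical points.

**Lemma 3.5** *Suppose that AS.1–AS.3 hold.*

(i) *For each $\epsilon>0$, infinitely many iterations are $\epsilon$-critical.*

(ii) *If a subsequence $\{x_{k_j}\}$ converges to $x_*$, and iteration $k_j$ is $\epsilon_j$-critical with $\epsilon_j\to0$, then $x_*$ is critical.*

**Proof.** If (i) fails, Theorem 3.4 shows that a single iteration $k$ is $\epsilon$-critical for all $\epsilon>0$. Then $v_k=\pi_k=0$, so $n_k=0$, and (2.4) gives $\|P_kg_k\|=\pi_k=0$. All later iterations are then $y$-iterations with $v=\pi=0$, which is a contradiction.

In (ii), (2.10) gives $v_{k_j}\to0$, and hence $n_{k_j}\to0$ and $g_{k_j}^{\rm N}\to g(x_*)$. By AS.3, $P$ is continuous at $x_*$. Thus (2.4) gives $r_{k_j}\to P(x_*)g(x_*)$. If this vector were nonzero, $\pi_{k_j}$ would converge to its norm, whereas $\pi_{k_j}\to0$. □

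We shall use the following theorem of Morse (1939) and Sard (1942). If $p\ge\max[1,d]$, the critical values of a real $C^p$ function on a $d$-dimensional $C^p$ submanifold of $\mathbb{R}^n$ form a set of measure zero.

**Theorem 3.6** *Suppose that AS.1–AS.3 hold. Then $\{x_k\}$ has a critical limit point. Moreover, $\{f_k\}$ converges and all limit points are critical if either*

(a) *$I(0)<\infty$, or*

(b) *$\omega(0+)=0$, and $f$ and $c$ are of class $C^{\max[2,d]}$.*

**Proof.** The first statement follows from Lemma 3.5 and the boundedness of the iterates.

We now show that the bounded sequence $\{\Psi_k\}$ converges. It increases only at iterations in $\mathcal U$, so we may assume that $\mathcal U$ is infinite. Then (3.6) implies that $\phi_k\to0$ and that

$$\text{for each }\epsilon>0,\text{ all large }k\in\mathcal U\text{ are $\epsilon$-critical.} \tag{3.14}$$

In case (a), the sum in (3.13) is bounded independently of $N$. The increases of $\Psi$ are therefore summable, and $\Psi_k$ converges.

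In case (b), the increases tend to zero by (3.6). Suppose that $\liminf\Psi_k<\alpha<\limsup\Psi_k$. Then $\Psi_k\le\alpha<\Psi_{k+1}$ for infinitely many $k$. These indices lie in $\mathcal U$, and both $\Psi_k$ and $f_k$ tend to $\alpha$ along them. By (3.14) and Lemma 3.5(ii), $\alpha$ is a critical value of the restriction of $f$ to the manifold $\{x: c(x)=0,\ \operatorname{rank}J(x)=m\}$. Such values cannot fill an interval, so $\Psi_k$ converges.

In both cases $f_k$ converges too, because $\phi_k$ is monotone.

Assume now that $x_*$ is a non-critical limit point. By Lemma 3.5(ii), there are $R>0$, $\epsilon\in(0,1]$ and $k_0$ such that no iteration with

$$k\ge k_0\quad\text{and}\quad\|x_k-x_*\|\le2R \tag{3.15}$$

is $\epsilon$-critical. By (3.14), which is vacuous if $\mathcal U$ is finite, we may also assume that none of them lies in $\mathcal U$. Consider a successful iteration satisfying (3.15). Using (3.4), $\pi_k>\epsilon$ and the boundedness of $s_k$ if $t_k\neq0$, and (3.5) if $t_k=0$, we find that

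$$\Psi_k-\Psi_{k+1}\gtrsim\epsilon^2\|s_k\|\gtrsim\epsilon^2\|x_{k+1}-x_k\|.$$

The iterates come within distance $R$ of $x_*$ infinitely often. By Lemma 3.5(i), they also leave the ball in (3.15) infinitely often. Each outward passage reduces $\Psi$ by $\gtrsim\epsilon^2R$, which contradicts the convergence of $\Psi_k$. □

## 4 The global results are sharp

### 4.1 A polynomial cycle

The failure of the method without a test can be checked by hand. Let $x=(u,z)\in\mathbb{R}^2$, $c(x)=z$ and $f(x)=F(u)-2\kappa_{\rm t}zB(u)$, where $F(0)=0$, $B(0)=1$ and

$$F'(u)=u^3\left[3-2u+12(1-u)^2\right],\qquad B'(u)=(1-u)^2(2+3u).$$

The origin is the only critical point. Take $\omega\equiv\infty$, exact Hessians, exact multipliers and exact tangential steps. Use the normal step $(0,-z/2)$, which satisfies (2.1). Start from $(0,z_0)$, with $z_0>0$ small and both trust-region radii at least $2$.

At $(0,z)$ one finds $\pi_k=2\kappa_{\rm t}z$, $t_k=(1,0)$ and $\delta_k^{f,t}=\kappa_{\rm t}z=-\delta_k^{f,n}$. This is a $c$-iteration with $\rho_k^c=1$. At $(1,z)$ one finds $\pi_k=1$, $t_k=(-1,0)$ and $\delta_k^f=\frac12+O(z)$, while $f$ decreases by $\frac{11}{20}+O(z)$. This is a very successful $f$-iteration. The iterates are therefore

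$$(0,z_0),\quad(1,z_0/2),\quad(0,z_0/4),\quad(1,z_0/8),\ \ldots,$$

and the non-critical point $(1,0)$ is a limit point.

### 4.2 Prescribing the iterates

The remaining examples treat a general $\omega$ and use full Newton steps. For $x=(u,z)\in\mathbb{R}^d\times\mathbb{R}$, they have the form

$$c(x)=z-h(u),\qquad f(x)=F(u)-\kappa_{\rm t}\,c(x). \tag{4.1}$$

Here $\|J\|\ge1$ everywhere, and a feasible point is critical if and only if $\nabla F(u)=0$. Fix $\phi_0>0$ and define, for $j\ge0$,

$$\nu_j=\min[1,\phi_0]\,\kappa_\phi^{\,j}\qquad\text{and}\qquad\ell_j=\bar\omega(\nu_j).$$

Since $\omega$ is nondecreasing,

$$\int_{\nu_{j+1}}^{\nu_j}\frac{\bar\omega(\tau)^2}{\tau}\,d\tau\le\ell_j^2\log(1/\kappa_\phi). \tag{4.2}$$

Consider a finite or infinite sequence $u_0,u_1,\ldots$ whose step lengths $\lambda_k=\|u_{k+1}-u_k\|$ are positive and bounded. Some indices $k\ge1$, no two of them consecutive, are designated as *jumps*. Each jump carries an integer label $j\ge0$, and the labels increase strictly with $k$. We put $v_k=\nu_j$ at a jump with label $j$, and $v_k=0$ at the other, *ordinary*, indices.

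**Lemma 4.1** *Suppose that $F$ and $h$ are of class $C^2$ and that, whenever $u_{k+1}$ is defined,*

(i) *$\nabla h(u_k)=0$, $\nabla^2h(u_k)=0$ and $h(u_k)-h(u_{k+1})=v_{k+1}$;*

(ii) *$\nabla^2F(u_k)$ is positive definite and $u_{k+1}=u_k-\nabla^2F(u_k)^{-1}\nabla F(u_k)$;*

(iii) *$\|\nabla F(u_k)\|=2\kappa_{\rm t}\nu_j$ and $\lambda_k\le\ell_j$ if $k$ is a jump with label $j$;*

(iv) *$F(u_k)-F(u_{k+1})\ge\frac12\langle\nabla F(u_k),u_k-u_{k+1}\rangle$ if $k$ is ordinary.*

*Apply the exact implementation to (4.1), with $G_k=\nabla^2_{xx}L(x_k,y)$ for any $y$. Start from $(u_0,h(u_0))$ with trust-region radii at least $1/\kappa_{\rm B}+\sup_k\lambda_k$. Then $x_k=(u_k,h(u_k)+v_k)$, $\pi_k=\|\nabla F(u_k)\|$, and each of these steps is very successful.*

**Proof.** We argue by induction, noting that the trust-region radii have not decreased and are too large to restrict the step. At $x_k$ we have $J_k=(0,1)$, $g_k=(\nabla F(u_k),-\kappa_{\rm t})$ and $G_k=\operatorname{diag}(\nabla^2F(u_k),0)$. Hence $n_k=(0,-v_k)$ and $\pi_k=\|\nabla F(u_k)\|>\omega_t(v_k)$. The tangential step is $(u_{k+1}-u_k,0)$, and

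$$\delta_k^{f,n}=-\kappa_{\rm t}v_k,\qquad\delta_k^{f,t}=\tfrac12\langle\nabla F(u_k),u_k-u_{k+1}\rangle,\qquad c(x_k+s_k)=v_{k+1}.$$

At a jump, (iii) gives $\delta_k^{f,t}\le\kappa_{\rm t}v_k$, so the tangential step is not useful. It is kept because $\lambda_k\le\omega(v_k)$. As $v_{k+1}=0$, this is a $c$-iteration with $\delta_k^c=\delta_k^{c,n}$ and $\rho_k^c=1$.

At an ordinary index, $n_k=0$ and the tangential step is useful. If $k+1$ is a jump with label $j$, at most $j$ jumps precede it, and (2.12) gives $\phi_k\ge\nu_j$. Thus $v_{k+1}\le\phi_k$ in all cases, and this is an $f$-iteration. By (iv), $\rho_k^f\ge1$. □

### 4.3 A lower bound on the complexity

In our first application, the jumps raise the objective and short ordinary steps must then undo the damage.

**Theorem 4.2** *For every retention function $\omega$ and every $\epsilon\in(0,\frac12]$, there is a problem with $n=2$ and $m=1$ on which the exact implementation, with exact Hessians, takes $\gtrsim\epsilon^{-2}(1+I(\epsilon))$ successful iterations before its first $\epsilon$-critical iteration. The initial radii, $f_0$ and the bounds in AS.1–AS.2 are independent of $\epsilon$ and $\omega$.*

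**Proof.** Let $\mathcal J=\{j:2\kappa_{\rm t}\nu_j>\epsilon\text{ and }\ell_j\ge\nu_j\}$ and $A=\sum_{j\in\mathcal J}\ell_j^2$. From (4.2) and $\sum_j\nu_j^2\lesssim1$ we obtain $1+I(\epsilon)\lesssim1+A$.

Start at $u_0=0$ and move to the right. For each $j\in\mathcal J$ in increasing order, make an ordinary step of length $\sqrt{\nu_j}$, followed by a jump with label $j$ and length $\ell_j$. Then make $N=\lceil(1+A)/(2\epsilon^2)\rceil$ ordinary steps of length $2\epsilon$.

Set $F(0)=h(0)=0$, and prescribe the remaining data for $h$ by condition (i) of Lemma 4.1. For $F$, prescribe

$$\begin{array}{lll}F'(u_k)=-2\epsilon,&F(u_{k+1})=F(u_k)-\epsilon\lambda_k&\text{at an ordinary index},\\ F'(u_k)=-2\kappa_{\rm t}\nu_j,&F(u_{k+1})=F(u_k)+\lambda_k^2&\text{at a jump with label }j,\end{array}$$

together with $F''(u_k)=|F'(u_k)|/\lambda_k$. At the last point let the first and second derivatives of $F$ and $h$ vanish, and add a knot at $-1$ where all data vanish. Define $F$ and $h$ by quintic Hermite interpolation between the knots, and by constants outside them. Both functions are of class $C^2$.

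For $j\in\mathcal J$ we have $\epsilon\lesssim\nu_j\le\ell_j\le1$. Hence, on each interval between knots, of length $\lambda\le1$, the two prescribed values of $F$ differ by $O(\lambda^2)$. The prescribed first derivatives are $O(\lambda)$, and the second derivatives are $O(1)$. The same holds for $h$. Rescaling the interval to $[0,1]$ shows that the first and second derivatives of both interpolants are uniformly bounded. Furthermore,

$$F(u_k)\ge-\epsilon\sum_j\sqrt{\nu_j}-1-2\epsilon^2,$$

so that $f_k$ is uniformly bounded below.

Lemma 4.1 applies, and $\pi_k>\epsilon$ at each of the constructed steps. There are at least $N\gtrsim\epsilon^{-2}(1+I(\epsilon))$ of them. □

### 4.4 Non-critical limit points

For infinite sequences we replace interpolation by patching. Fix a $C^\infty$ function $\chi$ that equals one near the origin and is supported in the open unit ball. Given a polynomial $Q$ of degree at most two, a *patch* of radius $R\le1$ at a point $a$ is the function $\chi((u-a)/R)\,Q(u)$. For $p\ge2$, its $C^p$ norm is

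$$O\left(|Q(a)|R^{-p}+\|\nabla Q(a)\|R^{1-p}+\|\nabla^2Q\|R^{2-p}\right). \tag{4.3}$$

A series of patches with disjoint supports converges in $C^p$ if their $C^p$ norms tend to zero.

In both constructions below, $h$ is the sum over $k$ of patches at $u_k$ with the constant polynomials $\sum_{i>k}v_i$. This ensures condition (i) of Lemma 4.1. The function $F$ is obtained by adding patches to a base function $F_0$ that is constant near each jump point. At a jump $k$ with label $j$ we use the polynomial

$$Q(u)=\kappa_{\rm t}\nu_j\,\frac{\|u-u_{k+1}\|^2-\lambda_k^2}{\lambda_k}. \tag{4.4}$$

This leaves the value at $u_k$ unchanged, and ensures (ii) and the first part of (iii).

**Theorem 4.3** *Suppose that either*

(a) *$\omega(0+)>0$ and $d\ge1$, or*

(b) *$I(0)=\infty$ and $d\ge3$.*

*Then there are a problem with $m=1$ and $n=d+1$, and initial data, for which the exact implementation with exact Hessians satisfies AS.1–AS.3 and has a non-critical limit point. Every iteration is very successful and takes the full Newton step. The problem is of class $C^\infty$ in case (a), and of class $C^2$ in case (b).*

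**Proof.** It suffices to treat $d=1$ in (a) and $d=3$ in (b). Further variables can be started at zero, with half their squared norm added to $F$.

*Case (a).* Let $\ell=\min[1,\omega(0+)]$. Choose a compactly supported $F_0\in C^\infty(\mathbb{R})$ that vanishes on $(-\infty,\ell/2]$ and equals $e^{u/\ell}$ on $[\ell,2\ell]$. Set

$$a_j=\frac{\ell}{j+4},\qquad u_{2j}=a_j+\ell,\qquad u_{2j+1}=a_j,$$

and let $2j+1$ be a jump with label $j$. Its length lies in $[\ell/2,\ell]$, and $\ell\le\ell_j$.

Give the patches at $u_{2j}$ and $u_{2j+1}$ the radius $\ell/(3(j+5)^2)$, so that patches at different points have disjoint supports. Their coefficients are $O(\nu_j)$ and decay geometrically. By (4.3), $F$ and $h$ are of class $C^\infty$.

At $u_{2j}$ the Newton step is $-\ell$. It reduces $F$ from $F(u_{2j})$ to zero, while the right-hand side of (iv) is $\frac12F(u_{2j})$. Lemma 4.1 therefore applies. The points $x_{2j}$ converge to $(\ell,0)$, and $F'(\ell)\ne0$.

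*Case (b).* By case (a) we may assume that $\omega(0+)=0$. Then $\ell_j\to0$, while $\sum_j\ell_j^2=\infty$ by (4.2).

We first construct a $C^2$ function with plateaux at a dense set of heights in $[0,1]$. Let $\alpha=3/8$ and $C=[-1,1]^3$. Let $C_0,\ldots,C_7$ be the cubes of half-side $\alpha$ centred at $(\pm\frac12,\pm\frac12,\pm\frac12)$. Choose a $C^\infty$ function $\psi$, supported in the interior of $C$, that equals $i/8$ on $C_i$ and vanishes on the ball of radius $1/8$ about the origin. Repeating the subdivision gives, for each word $w\in\{0,\ldots,7\}^p$, a cube with centre $o_w$ and half-side $\alpha^p$. Define

$$W(u)=\sum_{p\ge0}\ \sum_{|w|=p}8^{-p}\,\psi\!\left(\frac{u-o_w}{\alpha^p}\right).$$

For fixed $p$ the supports are disjoint, so the inner sum has $C^2$ norm $O((8\alpha^2)^{-p})=O((8/9)^p)$. Hence $W\in C^2$.

On the ball with centre $o_w$ and radius $\alpha^p/8$, the function $W$ has the constant value $\sum_{i=1}^pw_i8^{-i}$. We call this ball a *plateau of generation $p$*. The plateaux are pairwise disjoint, and generation $p$ has one at every height in $[0,1)$ that is a multiple of $8^{-p}$.

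Let $F_0=W+E$. Here $E$ is smooth, has compact support, vanishes on $C$, and satisfies

$$E(u)=\tfrac1{30}\sum_{i=1}^3e^{[u]_i/3}<\tfrac12\qquad\text{on }[2,4]^3.$$

We next choose the labels. Use only those $j$ with $\ell_j^3\ge\nu_j$; the others contribute a finite amount to $\sum\ell_j^2$. For each remaining $j$, let $p_j$ be the least integer $p\ge0$ with $\alpha^p\le\ell_j$, and put $R_j=\alpha^{p_j}$. Then $p_j$ is nondecreasing and tends to infinity, and

$$\sum_jR_j^2=\infty,\qquad\nu_j=o(R_j^2),\qquad8^{-p_j}=o(R_j^2).$$

Let $\sigma_j$ be $R_j^2/\sum_{i\le j}R_i^2$, rounded up to a multiple of $8^{-p_j}$. Then $\sigma_j=o(R_j^2)$, and $\sum_j\sigma_j=\infty$ by the Abel–Dini theorem.

The sequence $\{u_k\}$ is a succession of *sweeps*. A sweep starts with the height $H=0$ and a label $j$ for which $p_j$ exceeds all generations used before. Its first point is the centre of the plateau of generation $p_j$ and height zero, translated by $(3,3,3)$. The following operations are then repeated until $H\ge\frac12$.

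1. Visit the centre $o$ of the plateau of generation $p_j$ and height $H$. This index is a jump with label $j$.
2. Visit $o'=o+(R_j/16,0,0)$. This index is ordinary.
3. Replace $H$ by $H+\sigma_j$, and then $j$ by the next label.

The plateau in operation 1 exists because $H$ is always a multiple of $8^{-p_j}$. Each sweep ends because $\sum\sigma_j=\infty$. No plateau is used twice, since heights increase within a sweep and generations increase between sweeps.

Give the radius $R_j/40$ to all patches at points associated with the label $j$. Patches at different points then have disjoint supports, and those at $o$ and $o'$ lie within the plateau. In addition to (4.4) at $o$, add to $F_0$ a patch at $u_k=o'$ with polynomial

$$\sigma_j+\nu_j\|u-u_{k+1}\|^2.$$

By (4.3), every patch of $F$ or $h$ associated with $j$ has $C^2$ norm $O((\sigma_j+\nu_j)/R_j^2)=o(1)$. Thus $F$ and $h$ are of class $C^2$.

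The jumps have length $R_j/16\le\ell_j$, so it remains to verify (ii) and (iv) at the ordinary indices. At $u_k=o'$, condition (ii) is clear and $F(u_k)=H+\sigma_j+\nu_j\lambda_k^2$. The right-hand side of (iv) is $\nu_j\lambda_k^2$. If the sweep continues, then $F(u_{k+1})=H+\sigma_j$. If it ends, then $F(u_{k+1})<\frac12\le H+\sigma_j$. Thus (iv) holds.

At the first point of a sweep, the Newton step is $-(3,3,3)$, as required. It reduces $F$ from $E(u_k)$ to zero, while the right-hand side of (iv) is $\frac12E(u_k)$.

Lemma 4.1 therefore applies. The first points of the sweeps accumulate in $[2,4]^3$, where $\nabla F$ does not vanish. □

Theorems 3.6 and 4.3 combine into a complete description of the safe retention functions.

**Corollary 4.4** *Fix $d\ge1$ and a retention function $\omega$. Consider the statement that all limit points are critical in every run of Algorithm 2.1 that satisfies AS.1–AS.3 on a $C^2$ problem with $n-m=d$.*

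(i) *For $d\le2$, the statement holds if and only if $\omega(0+)=0$.*

(ii) *For $d\ge3$, it holds if and only if $I(0)<\infty$.*

*If only $C^\infty$ problems are considered, it holds for any $d$ if and only if $\omega(0+)=0$.*

For example, a retention function equal to $1/\sqrt{\log(1/\tau)}$ near zero is safe for $C^2$ problems when $d=2$, but not when $d=3$.

## 5 The local rate of convergence

### 5.1 Superlinear convergence

So far, a smaller $\omega$ has never been a disadvantage. This changes near a solution. Write $e_k=\|x_k-x_*\|$.

**AS.4** The iterates converge to a critical point $x_*$, with $x_k\ne x_*$ for all $k$. The second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$, and $J(x_*)$ has full row rank. With $y_*$ the multiplier, $\nabla^2_{xx}L(x_*,y_*)$ is positive definite on the nullspace of $J(x_*)$, and $G_k=\nabla^2_{xx}L(x_*,y_*)+O(e_k)$.

In this section, constants may depend on the run and estimates are for large $k$. We use three standard consequences of AS.4 (see Nocedal and Wright, 2006, Chapters 17 and 18, for background). First, the derivative of $(Pg,c)$ at $x_*$ is injective, so that

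$$e_k\lesssim\|P_kg_k\|+v_k\lesssim e_k. \tag{5.1}$$

Second, the augmented Lagrangian with a large parameter has a positive definite Hessian at $x_*$. Hence, for some $\kappa_*>0$,

$$e_k^2\lesssim f_k-f(x_*)+\kappa_*v_k\lesssim e_k^2+v_k. \tag{5.2}$$

Third, the full SQP step, which minimizes $m_k$ subject to $c_k+J_ks=0$, leads to a point within $O(e_k^2)$ of $x_*$.

**Theorem 5.1** *Consider the exact implementation under AS.1, AS.2 and AS.4. Suppose that, as $\tau\to0$,*

$$\sqrt\tau=o(\omega(\tau)),\qquad\tau^{3/2}=o(\omega_t(\tau))\qquad\text{and}\qquad\omega_t(\tau)=o(\tau). \tag{5.3}$$

*Then, for all large $k$, no tangential step is discarded, iteration $k$ is very successful, and*

$$e_{k+1}=O\left(e_k^2+\omega_t(v_k)\right)=o(e_k).$$

**Proof.** Whenever (2.3) holds, $\pi_k=\|P_kg_k\|+O(v_k)$, and (5.1) gives $e_k\lesssim\pi_k+v_k\lesssim e_k$. In particular there are no late $y$-iterations, since these would have $v_k=\pi_k=0$.

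A computed tangential step minimizes a uniformly convex quadratic over a convex set containing zero. Hence

$$\|t_k\|^2\lesssim\delta_k^{f,t}\le\pi_k\|t_k\|, \tag{5.4}$$

and it follows that $\|s_k\|\lesssim e_k$. If the step is not useful, (3.3) and (5.4) give

$$\|t_k\|^2\lesssim\|n_k\|. \tag{5.5}$$

By the first part of (5.3), it is not discarded.

Now suppose that a late iteration $k$ is not very successful. It has then used the correction (2.14), and Taylor's theorem gives $\xi_k\lesssim\|s_k\|^3$. We expand the identity

$$f(x_k^+)-f_k=L(x_k^+,y_*)-L(x_k,y_*)-\langle y_*,c(x_k^+)-c_k\rangle$$

and use $\nabla_xL(x_k,y_*)=O(e_k)$, $\|s_k^{\rm C}\|\lesssim\|s_k\|^2$ and AS.4. This gives

$$|f(x_k^+)-m_k(s_k)|\lesssim e_k\|s_k\|^2. \tag{5.6}$$

Assume that $k$ is an $f$-iteration. By (5.4), $e_k\|t_k\|^2=o(\delta_k^{f,t})$. By (2.5) and (5.3), $v_k^{3/2}=o(\pi_k)$, and therefore

$$e_k\|n_k\|^2\lesssim(\pi_k+v_k)\,v_k\min[v_k,\Delta_k]=o\left(\pi_k\min[\pi_k,\Delta_k]\right)=o(\delta_k^{f,t}).$$

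Then (5.6) and (2.7) give $\rho_k^f=1+o(1)$, which is a contradiction.

So $k$ is a $c$-iteration. If it has no useful tangential step, Lemma 3.2 and (5.5) give $0<\mu_k\lesssim\|s_k\|^3\lesssim\mu_k^{3/2}$. This is impossible because $\mu_k\to0$. Thus $\min[\phi_k,\Delta_k^c]\lesssim\|s_k\|^3$ by Lemma 3.2. Since $\|s_k\|\le\Delta_k^c$ and $s_k\to0$, we conclude that

$$\phi_k\lesssim\|s_k\|^3\quad\text{at every late iteration that is not very successful.} \tag{5.7}$$

Consequently $\Delta_k^f$ is bounded away from zero, and $\Delta_k^c$ decreases only when $\Delta_k^c\gtrsim\phi_k^{1/3}$. Therefore

$$\Delta_k\gtrsim\phi_k^{1/3}. \tag{5.8}$$

We claim that the funnel remains wide, in the sense that

$$e_k^2\lesssim\phi_k. \tag{5.9}$$

This is obvious unless $\phi_k\to0$, in which case there are infinitely many successful $c$-iterations. At a late one, $\|n_k\|\lesssim\phi_k=o(\Delta_k)$ by (5.8), so (2.3) holds. Either (2.5) fails and $\pi_k\lesssim\phi_k$, or Lemma 3.3, (3.3) and (5.8) give $\pi_k\min[\pi_k,\phi_k^{1/3}]\lesssim\phi_k$. In both cases $\pi_k^2\lesssim\phi_k$, and hence $e_{k+1}^2\lesssim e_k^2\lesssim\phi_{k+1}$. By (5.2),

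$$f_{k+1}-f(x_*)\lesssim\phi_{k+1}.$$

Until the next successful $c$-iteration, the funnel is unchanged and $f$ does not increase. This last bound therefore holds for all large indices, and (5.2) gives (5.9).

Together, (5.7) and (5.9) would imply $e_k^2\lesssim e_k^3$. Hence all late iterations are very successful, and the trust regions are eventually inactive. The step $s_k$ is then the full SQP step, unless (2.5) fails. In that case the omitted tangential component has norm $O(\pi_k)=O(\omega_t(v_k))$. Any correction is $O(e_k^2)$, and the stated rate follows. □

### 5.2 The cost of discarding too much

The condition on $\omega$ in (5.3) cannot be weakened to a constant multiple of $\sqrt\tau$. In particular, the linear choice fails.

**Theorem 5.2** *Suppose that $\omega(\tau)=O(\sqrt\tau)$ as $\tau\to0$. Then there are a polynomial problem with $n=2$ and $m=1$ and a starting point for which the exact implementation satisfies AS.1–AS.4, every iteration is very successful without correction, and*

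$$\lim_{j\to\infty}\frac{e_{2j+1}}{e_{2j}}=1.$$

**Proof.** Let $\omega(\tau)\le M\sqrt\tau$ for small $\tau$, and put $b=1/(16M^2)$. For $x=(u,z)$ define

$$c(x)=z+bu^4,\qquad f(x)=F(u)-c(x)/b,\qquad F(u)=\tfrac12u^2+\tfrac13u^3+\tfrac14u^4.$$

The solution is $x_*=0$, with $y_*=1/b$. Take $G_k=\nabla^2_{xx}L(x_k,y_*)=\operatorname{diag}(F''(u_k),0)$.

Consider an iterate with $u>0$ small and $c=O(u^2)$, and drop the index $k$. The trust regions are inactive. Since $J=(4bu^3,1)$, the normal step satisfies $\|n\|\le|c|$, and its first component is $n_u=O(u^5)$. The first component of the tangential step is $-F'(u)/F''(u)-n_u$. Thus

$$\pi=u+O(u^2),\quad\|t\|=u+O(u^2),\quad\delta^{f,t}=\tfrac12u^2+O(u^3),\quad\delta^{f,n}=-c/b+O(u^6). \tag{5.10}$$

In particular (2.5) holds. We start from a point with $u>0$ sufficiently small and

$$2bu^2\le c\le4bu^2, \tag{5.11}$$

and show that this situation recurs two iterations later.

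Under (5.11), we see from (5.10) that $\delta^f<0$, so the tangential step is not useful. Also $\omega(\|n\|)\le2M\sqrt b\,u=\frac12u<\|t\|$. The tangential step is therefore discarded. The normal step leads to a point with

$$u'=u+O(u^5),\qquad c'=b\left[(u+n_u)^4-u^4-4u^3n_u\right]=O(u^{12}).$$

This is a very successful $c$-iteration. By (2.12), the new funnel radius is at least $2\kappa_\phi bu^2$.

At the new point, (5.10) shows that the tangential step is useful. The full step leads to

$$u''=u'-\frac{F'(u')}{F''(u')}=u^2+O(u^3),\qquad c''=b\left[u''^4-u'^4-4u'^3(u''-u')\right]=3bu^4+O(u^5).$$

This point lies in the funnel. The predicted and achieved decreases of $f$ are both $\frac12u^2+O(u^3)$, so this is a very successful $f$-iteration. Moreover (5.11) holds at the point reached, and $0<u''<u/2$.

The pattern therefore repeats for ever. At each iterate $z=O(u^2)$, so $e_k=u_k(1+o(1))$. The result follows from $u'/u\to1$. □

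If the test is removed, the full step taken from (5.11) gives a very successful $c$-iteration and returns to (5.11). Convergence is then Q-quadratic. The loss of speed is thus caused by the test alone.

### 5.3 Comments

1. The choices $\omega(\tau)=\tau^{1/3}$, $\omega_t(\tau)=\min[\tau,\tau^{4/3}]$ and $\omega_n(\tau)=\tau/2$ satisfy (2.10), (5.3) and $I(0)<\infty$. They give the $O(\epsilon^{-2})$ bound, criticality of all limit points and local Q-order at least $4/3$, each under the assumptions of the relevant theorem. With this threshold, $\epsilon$-criticality means $\pi_k\le\epsilon$ and $\|c_k\|\le\epsilon^{3/4}$.

2. No trial point is rejected in Theorem 5.2. Devices that act only after a rejection, such as the second-order correction described in the corrigendum, cannot restore the rate.

3. The examples of Section 4 need an upper bound on $\omega_t$ such as that in (2.10). If instead $\omega_t(\tau)/\sqrt\tau\to\infty$, the last part of (3.6), whose proof does not use that bound, shows that $\mathcal U$ is finite.

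4. Theorem 3.6 assumes bounded iterates, whereas Theorem 3.30 of the corrigendum is stated without this assumption.

5. The local results are less complete than the global ones. They do not cover functions for which $\omega(\tau)/\sqrt\tau$ is unbounded without tending to infinity. We have not shown that the lower bound on $\omega_t$ in (5.3) is necessary, and we have not proved a general Q-quadratic rate.

## 6 Conclusion and perspectives

Under the assumptions of this paper, the test introduced in the corrigendum repairs a real defect of the trust-funnel method. Without it, limit points need not be critical and the worst-case complexity gains a logarithmic factor. The test is, however, stricter than necessary, and it can destroy Q-superlinear convergence. Global behaviour limits the retention function from above through the integral (1.3), while fast local convergence limits it from below through the square root. A cube root lies between the two.

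It would be useful to know whether the same relaxation is valid for the interior-point and derivative-free trust-funnel methods. Its practical effect also remains to be measured, since we report no numerical experiments.
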